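# How Much Delay Replaces Foresight in D2D Trajectory Planning?

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies a pedestrian who wants to stay close to a device-to-device (D2D) partner and must reach a destination on time. The direct trip takes time $T$. An offline planner knows the partner's trajectory and may arrive $\delta$ late. An online user sees only the partner's past and may arrive $\Delta$ late. We ask how large $\Delta$ must be for the online user never to do worse.

For squared distance and a common starting point, the answer is of order $T^{2/7}\delta^{5/7}$. Above this threshold, a deterministic algorithm matches or beats the offline optimum for every partner, while obeying the speed limit and the deadline exactly. Below it, we determine the minimax offline regret up to absolute constants. The regret follows two different power laws before dropping to zero.

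## I. Introduction

The quality of a D2D link depends on the distance between the two devices, so commuters can improve it by adjusting their routes. Bedi, Rajawat and Coupechoux [1] formulated this as a trajectory optimization problem. A user accepts an *excess delay* $\delta$ and spends it on detours that keep the partner close. The problem is convex when the partner's route is known. A partner who values privacy will not disclose that route, and the user must then plan online.

In [1], the excess delay is fixed in advance and the loss due to online planning is measured by the *offline regret*. The simulations there show that the link improves with the delay. This suggests paying for the partner's privacy in time instead of link quality. How much later must the user be willing to arrive in order to lose nothing at all?

It is not clear that a delay much shorter than the trip can suffice. Some partners can be accompanied perfectly by the offline planner, so the online user must accompany them too. Others lead the user to one side and then cross to the other, where the planner is already waiting. We show that a delay of order

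$$\Delta^\star:=T^{2/7}\delta^{5/7}$$

is necessary and sufficient. Thus the delay required is a vanishing fraction of a long trip, although no fixed multiple of $\delta$ is enough.

The paper makes two contributions: (a) an online algorithm that always arrives on time and has no positive regret once $\Delta$ exceeds a constant multiple of $\Delta^\star$, and (b) matching upper and lower bounds on the regret when $\Delta$ is below a constant multiple of $\Delta^\star$.

### A. Related work and contributions

The guarantee in [1] is of order $\sqrt{TS^\star}$, where $S^\star$ is the squared path length of the offline solution. It applies to a relaxation in which the destination is a penalty term, so the user may fail to arrive. Nutalapati et al. [2] extend the bound to noisy gradients and time-varying constraints. Their formulation also has no terminal constraint, and they study the effect of the delay numerically. Here the terminal constraint is kept. To our knowledge, these are the first tight regret bounds for that problem, even when $\Delta=\delta$.

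Giving an online algorithm extra resources in place of foresight is a classical idea [3]. For a speed-limited server following requests, Feldkord and Meyer auf der Heide [4] obtain bounded competitive ratios from extra speed. Our user has no extra speed, and the ratio sought is exactly one.

In online convex optimization, movement has been treated as a penalty [5] and as a hard budget against a fixed comparator [6]. Closest in spirit is Patel [7], who identifies the movement budget at which dynamic regret becomes sublinear. These models have no destination. In ours, the resource spent on moving sideways is itself a coordinate of the user's position, because every detour makes the user fall behind. This coupling produces the exponent $2/7$.

Several tools are borrowed. Treating a whole comparator trajectory as one point of a Hilbert space appears in [8]–[10]. Centering each new regularizer at the current solution is the proximal form of follow-the-regularized-leader [11]. Risking only what has already been won is the principle of coin betting [12], and random signs are standard in regret lower bounds. All proofs below are self-contained.

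**Notations:** Planar vectors are bold. A dot denotes a time derivative, and statements about derivatives hold almost everywhere. We write $f\lesssim g$ if $f\le Cg$ for an absolute constant $C$, and $f\asymp g$ if also $g\lesssim f$.

## II. Problem formulation

We use the continuous-time form of the model in [1], with utility $U(x)=-x^2$ and no obstacles. The user travels in the plane from $\mathbf s$ to $\mathbf d$ at speed at most $v$, and $T:=\|\mathbf d-\mathbf s\|/v$. Let $\mathcal P(D)$ be the set of $v$-Lipschitz paths on $[0,T+D]$ from $\mathbf s$ to $\mathbf d$. Throughout, $0<\delta\le T$ and $\Delta\ge\delta$.

The partner follows an arbitrary $v$-Lipschitz path $\mathbf z$. The two set out together, as in [1, Fig. 4], so $\mathbf z(0)=\mathbf s$. The session ends at a time $\tau\le T+\delta$ that is not announced in advance. A trajectory $\mathbf x$ costs

$$J(\mathbf x):=\int_0^\tau\|\mathbf x(t)-\mathbf z(t)\|^2\,dt .$$

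An online algorithm must produce $\mathbf x\in\mathcal P(\Delta)$, choosing $\mathbf x(t)$ from what has happened up to time $t$. Its offline regret and the minimax regret are

$$\mathbf{Reg}:=J(\mathbf x)-\min_{\mathbf y\in\mathcal P(\delta)}J(\mathbf y),\qquad
\mathcal R(T,\delta,\Delta):=\inf_{\text{algorithms}}\ \sup_{\mathbf z,\tau}\ \mathbb E\,\mathbf{Reg}.$$

The expectation is over any randomness of the algorithm. Taking $\mathbf z\in\mathcal P(\delta)$ shows that $\mathcal R\ge0$.

Rescaling time and space gives $\mathcal R(T,\delta,\Delta)=v^2\delta^3\,\mathcal R_1(T/\delta,1,\Delta/\delta)$, where $\mathcal R_1$ refers to unit speed. **We set $v=\delta=1$, except in Section IV-B.**

## III. Offline benchmark

Place $\mathbf s=(0,0)$ and $\mathbf d=(T,0)$. Write a path from $\mathbf s$ as $(t-a(t),x(t))$, and call $a$ its *lag* and $x$ its *offset*. The speed limit is exactly

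$$\dot a^2+\dot x^2\le2\dot a. \tag{1}$$

Hence $0\le\dot a\le2$ and $|\dot x|\le1$. Conversely, (1) holds whenever $\dot x^2\le\dot a\le1$. A path in $\mathcal P(D)$ has final lag $D$, and therefore

$$0\le a\le D,\qquad \int\dot x^2\le2D. \tag{2}$$

We denote lag and offset by $(a,x)$ for the user, $(b,y)$ for the offline benchmark, and $(\Lambda,z)$ for the partner. Then

$$J(\mathbf x)=\int_0^\tau (x-z)^2+(a-\Lambda)^2 .$$

The benchmark can afford an offset of order $\sqrt T$, provided that it starts moving early. An online user does not know which side to choose. The next theorem, proved in Appendix A, quantifies this advantage. Let

$$\Phi:=\min\{T^{5/2}\Delta^{-3/2},\ T^{8/3}\Delta^{-7/3}\}.$$

**Theorem 1.** *There is an absolute constant $c_1\in(0,1)$ such that $\mathcal R\gtrsim\Phi$ whenever $1\le\Delta\le c_1T^{2/7}$. This holds even for randomized algorithms that are told $\tau$ and $\mathbf z(\tau)$ in advance.*

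## IV. Online algorithm

We first give an algorithm with free parameters and a general guarantee. We then tune it to obtain the minimax regret.

### A. General algorithm and its guarantees

The algorithm repeatedly solves a regularized offline problem for the offset, and calls the current point of the solution the *leader*. Stronger regularization makes the leader cheaper to follow but increases its regret. Two savings pay for that regret. The user moves slightly from the leader toward the partner, and slows down when the partner falls behind. Regularization is increased only as these savings accumulate.

There are three parameters: a delay reserve $A$, a scale $M\ge A$, and a regret allowance $B\ge0$. Fix $\varepsilon=10^{-4}$ and $\gamma=10^{-13}$, and put

$$H:=T+1+A,\qquad R(t):=H-t,\qquad \bar\Lambda:=\min\{\Lambda,A\},$$

$$\varphi(n):=\varepsilon\max\Big\{\frac An,\ \sqrt{\frac AM}\,\min\Big\{\Big(\frac Mn\Big)^{1/3},\frac Mn\Big\}\Big\}\qquad(n\ge A).$$

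Let $\mathcal H$ be the Hilbert space of absolutely continuous functions on $[0,H]$ that vanish at both ends and have $\|y\|_{\mathcal H}^2:=\int_0^H\dot y^2<\infty$. Let $\mathcal Y:=\{y\in\mathcal H:\|y\|_{\mathcal H}^2\le2\}$. By (2), every benchmark offset, extended by zero, lies in $\mathcal Y$.

**Algorithm 1.** Time is divided into epochs starting at $0=t_0<t_1<\cdots$. Put $\lambda_{-1}:=0$, $\lambda_j:=2^j\gamma(B+A^3)$ for $j\ge0$, and $Y_0:=0$. Steps 1–4 run simultaneously during the session.

1. **Leader.** In epoch $j$, set $\lambda:=\lambda_j$ and let $Y_t$ minimize over $\mathcal Y$ the functional
$$F_t(y):=\int_0^t(y-z)^2+\sum_{i=0}^j(\lambda_i-\lambda_{i-1})\|y-Y_{t_i}\|_{\mathcal H}^2 .$$
For $i\ge1$, $Y_{t_i}$ is the last minimizer of the preceding epoch. Set $p(t):=Y_t(t)$ and $e:=z-p$.

2. **Pull toward the partner.** Set
$$m(t):=\max_{[0,t]}|e|,\quad N:=A+\Lambda+m,\quad \theta:=\varphi(N)\min\{1,R/N\},\quad q:=p+\theta e .$$

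3. **Account.** Set
$$W(t):=B+AN(t)^2+\int_0^t\theta e^2 .$$
Epoch $j+1$ starts when $W$ reaches $2^{j+1}(B+A^3)$.

4. **Motion.** Let $\rho:=(A-\bar\Lambda)/4$, and let $\sigma$ be the first time at which $|z-q|\ge\rho$. Until $\sigma$, walk with the partner. After $\sigma$, let $x$ be the point of $[q-\rho,q+\rho]$ nearest to $z$, and let the lag grow at the rate
$$\dot a=\max\{\alpha,4\dot q^2\},\qquad \alpha:=\min\{\dot{\bar\Lambda},1\}.$$

5. **Arrival.** When the session ends, walk straight to $\mathbf d$ at full speed and stay there.

The parameters are subject to the following conditions, in which $A_0$ is a large absolute constant and $c_0$ a small one.

**(A1) Reserve:** $A_0\le A\le T$ and $\Delta\ge3A$.

**(A2) Affordable leader:**
$$I:=\int_{B+A^3}^\infty\frac{\min\{1,T^2/W\}}{\varphi\big(\min\{\sqrt{W/A},\,6T\}\big)}\,\frac{dW}{W}\ \le\ c_0A .$$

**(A3) No allowance:** $B=0$ and $T\log^3T\le c_0A^4$.

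The proof of the following guarantee is deferred to Appendix B.

**Theorem 2.** *Under (A1) and (A2), Algorithm 1 produces a path in $\mathcal P(\Delta)$, and $\mathbf{Reg}\lesssim B+TA^2$ for all $\mathbf z$ and $\tau$. If (A3) also holds, then $\mathbf{Reg}\le0$ for all $\mathbf z$ and $\tau$.*

### B. Minimax regret of the D2D problem

We return to general $v$ and $\delta$. The main result, proved in Appendix C, follows from Theorem 1 and three choices of $(A,M,B)$.

**Theorem 3.** *There are absolute constants $c_1,c_2>0$ for which the following hold, with $\Delta^\star=T^{2/7}\delta^{5/7}$.*

*(i) If $\delta\le\Delta\le c_1\Delta^\star$, then*
$$\mathcal R(T,\delta,\Delta)\asymp v^2\min\Big\{\frac{T^{5/2}\delta^2}{\Delta^{3/2}},\ \frac{T^{8/3}\delta^{8/3}}{\Delta^{7/3}}\Big\}.$$

*(ii) If $\Delta\ge c_2\Delta^\star$, then $\mathcal R(T,\delta,\Delta)=0$.*

*The upper bounds are attained by deterministic algorithms.*

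With equal delays and a long trip, the minimax regret is of order $\|\mathbf d-\mathbf s\|^2\sqrt{T\delta}$. The two power laws meet at $\Delta=T^{1/5}\delta^{4/5}$. At $\Delta=c_1\Delta^\star$ the regret is still of order $\|\mathbf d-\mathbf s\|^2\delta$, and a further constant factor in the delay removes all of it.

The exponent has an informal explanation, in units where $v=\delta=1$. A pull of strength $\theta$ uses delay about $\theta^2\Lambda$. The leader uses delay about $1/\theta$ each time the account doubles. Balancing the two gives delay $\Lambda^{1/3}$. Meanwhile, slowing down saves at least about $\Delta\Lambda^2$, and the leader begins to freeze once the account reaches $T^2$. The critical lag is therefore $\Lambda=T/\sqrt\Delta$, and $\Delta=\Lambda^{1/3}$ gives $\Delta=T^{2/7}$.

The guarantee degrades gradually with separate starting points and late position reports. Note that $\sqrt{J/\tau}$ is the root-mean-square distance to the partner.

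**Corollary 4.** *Suppose that the partner starts at distance $r$ from $\mathbf s$ and is observed with latency $\eta$. If $\Delta\ge c_2\Delta^\star$, an online algorithm guarantees*
$$\sqrt{J(\mathbf x)/\tau}\ \le\ \min_{\mathbf y\in\mathcal P(\delta)}\sqrt{J(\mathbf y)/\tau}+2(r+v\eta).$$

*Proof.* A virtual partner waits at $\mathbf s$ until time $\eta$, walks to $\mathbf z(0)$ at speed $v$, and then replays $\mathbf z$. It can be computed online and is always within $r+v\eta$ of the true partner. Apply Theorem 3(ii) to it and use the triangle inequality in $L^2$ twice. ∎

**Remark.** If $r>0$, no delay gives zero regret. Take $\tau\le\delta/2$ with $v\tau<r$, so that neither deadline restricts motion during the session. The partner stands still until $\tau/2$. It then walks at speed $v$ to a random side, perpendicular to the axis from $\mathbf s$ to $\mathbf z(0)$.

The gradient of $J$ with respect to $\dot{\mathbf y}(t)$ is $-2\int_t^\tau(\mathbf z-\mathbf y)$. This integral has a positive axial component and the optimal velocity points along it, so the optimal sideways speed is below $v$. If the optimum stayed on the axis until $\tau/2$, it would afterwards trail the partner sideways. The integral would then point off the axis before $\tau/2$, a contradiction.

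The two mirror-image optima therefore differ before the side is revealed. Strong convexity gives $\mathbf{Reg}\ge\int_0^\tau\|\mathbf x-\mathbf y\|^2$ for the optimum $\mathbf y$, so the expected regret is bounded away from zero.

## V. Conclusion and open problems

A user who sets out with the partner can make up for not knowing the partner's route by accepting an excess delay of order $T^{2/7}\delta^{5/7}$, and no smaller order suffices. Below this threshold the minimax regret has been determined up to constant factors.

The constants in the proofs are very large and were not optimized. The results are therefore scaling laws, and no numerical performance is claimed. It remains open to find the sharp constant at the threshold, and to treat rate-based utilities and street grids. The lower bound ends the session near the middle of the trip, so the threshold may be smaller if the partner promises to stay connected until the end.

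## Appendix A. Proof of Theorem 1

Take $c_1\le1/32$. Then $T\ge3$ and $\sqrt T\ge32\Delta$. Put

$$w:=\frac{T}{400\Delta},\qquad k:=\Big\lfloor\min\Big\{\Delta,\Big(\frac{\sqrt T}{32\Delta}\Big)^{2/3}\Big\}\Big\rfloor\ge1 .$$

The partner walks straight to $(T/2,0)$. It then makes $k$ consecutive sideways excursions at unit speed, going to offset $\zeta_iw$ and back, where the $\zeta_i$ are independent uniform signs. The session ends at $\tau=T/2+2kw\le3T/4$. Neither $\tau$ nor $\mathbf z(\tau)$ depends on the signs, and $\Lambda=(t-T/2)_+$.

Write $J(\mathbf x)=\int_0^\tau(z^2+\Lambda^2)-S(\mathbf x)$, where

$$S(\mathbf x):=\int_0^\tau\big(2zx-x^2+2\Lambda a-a^2\big).$$

*The online user.* Let excursion $i$ start at time $s_i$, and let $E_i$ be the integral of $\dot x^2$ over it. The sign $\zeta_i$ is independent of $x(s_i)$. During the excursion, $|x-x(s_i)|\le\sqrt{2wE_i}$ and $\int|z|=w^2$. By (2), $\sum_iE_i\le2\Delta$ and $a\le\Delta$. The Cauchy–Schwarz inequality gives

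$$\mathbb E\,S(\mathbf x)\le4w^2\sqrt{kw\Delta}+4\Delta k^2w^2\le\Big(\frac15+\frac18\Big)w^2\sqrt{kT}. \tag{3}$$

*The benchmark.* Let $h:=\sqrt{T/6}$. The offset $y$ moves linearly on $[0,T/2]$ to $\pm h$, with the sign of $\sum_i\zeta_i$ (either sign in case of a tie). It stays there until $3T/4$ and returns linearly to zero at $T$. Take $\dot b=\dot y^2\le1$. Then (1) holds and $b(T)=6h^2/T=1$, so the path reaches $\mathbf d$ at time $T+1$.

The sum $\sum_i\zeta_i$ has second moment $k$ and fourth moment at most $3k^2$. Hölder's inequality gives $\mathbb E|\sum_i\zeta_i|\ge\sqrt{k/3}$. Hence

$$\mathbb E\,S(\mathbf y)\ge2hw^2\sqrt{k/3}-Th^2-T\ge0.47\,w^2\sqrt{kT}-T^2/2. \tag{4}$$

Subtracting (3) from (4) yields $\mathbb E\,\mathbf{Reg}\ge w^2\sqrt{kT}/8-T^2/2$. Here $w^2\sqrt{kT}\asymp\Phi$ and $\Phi\ge c_1^{-3/2}T^2$, so the first term dominates when $c_1$ is small. Some fixed choice of signs attains at least the average. ∎

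## Appendix B. Proof of Theorem 2

All times lie in $[0,\tau]$. Implied constants may depend on the fixed numbers $\varepsilon$ and $\gamma$, but not on $A_0$ or $c_0$.

The function $\varphi(n)$ is nonincreasing and $n\varphi(n)$ is nondecreasing. Direct computation gives

$$\frac{\varepsilon A}n\le\varphi(n)\le\varepsilon,\qquad n\varphi(n)^2\le\varepsilon^2A,\qquad\int_A^\infty\varphi^2\le5\varepsilon^2A. \tag{5}$$

Every $y\in\mathcal H$ satisfies $y(t)^2\le R(t)\|y\|_{\mathcal H}^2$. Together with $\Lambda\le2t$ and $|z|\le t$, this gives

$$p^2\le2R,\qquad A\le R\le3T,\qquad A\le N\le\min\{\sqrt{W/A},6T\},\qquad W\lesssim T^3W(0). \tag{6}$$

Each $F_t$ is continuous and strongly convex, so $Y_t$ exists and is unique. The term added at the start of an epoch is nonnegative and vanishes at the current minimizer. It changes neither the minimizer nor the minimum value. Step 1 shows that $p$ is Lipschitz within each epoch. Thus $W$ is Lipschitz and nondecreasing, the epochs are well defined and finite in number, and

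$$\gamma W/2\le\lambda\le\gamma W. \tag{7}$$

### Step 1: Stability and regret of the leader

Put $K:=\min\{\lambda^{-1/2},R/\lambda\}$. We claim that

$$|\dot p+p/R|\le K|e|, \tag{8}$$

$$\int_0^\tau e^2\le\int_0^\tau(y-z)^2+8\lambda(\tau)\qquad\text{for all }y\in\mathcal Y. \tag{9}$$

First, $Y_t$ is affine on $[t,H]$. Indeed, replacing a function by its affine interpolant on $[t,H]$ is an orthogonal projection in $\mathcal H$. It preserves $\mathcal Y$ and the values on $[0,t]$, and by induction it fixes the centers $Y_{t_i}$. It therefore cannot increase $F_t$.

Let $s<t$ lie in one epoch. Put $h:=Y_t-Y_s$ and $Q:=\int_0^th^2+\lambda\|h\|_{\mathcal H}^2$. Optimality gives $F_t'(Y_t)h\le0\le F_s'(Y_s)h$. Since

$$F_t'(Y_t)h=F_s'(Y_s)h+2\int_s^t(Y_s-z)h+2Q,$$

we obtain $Q\le\int_s^t(z-Y_s)h$. For $r\in[s,t]$ we have both

$$h(r)^2=2\int_0^rh\dot h\le\lambda^{-1/2}Q\qquad\text{and}\qquad h(r)^2\le R(s)Q/\lambda .$$

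It follows that $\max_{[s,t]}|h|\le K(s)\int_s^t|z-Y_s|$. Because $Y_s$ is affine on $[s,H]$,

$$h(t)=p(t)-p(s)+(t-s)\,p(s)/R(s).$$

Thus $p$ is Lipschitz, and letting $t\downarrow s$ proves (8).

Next let $V(t):=F_t(Y_t)$, so that $V(0)=0$. Within an epoch,

$$V(t)-V(s)\ge F_t(Y_t)-F_s(Y_t)=\int_s^t(Y_t-z)^2 .$$

The functions in $\mathcal Y$ are uniformly bounded and equicontinuous. Summing over finer and finer partitions therefore gives $V(\tau)\ge\int_0^\tau e^2$. Since $V(\tau)\le F_\tau(y)$ and $\mathcal Y$ has squared diameter $8$, (9) follows.

### Step 2: The delay used by the leader

Let $E(t):=\int_0^t\dot p^2$. We have $(\dot p+p/R)^2=\dot p^2+\frac d{dt}(p^2/R)$ and $p(0)=0$. By (8),

$$E(t)\le\int_0^tK^2e^2 . \tag{10}$$

Now $\theta e^2\le\dot W$, and (7) gives $K^2\lesssim W^{-1}\min\{1,R^2/W\}$. Moreover,

$$\frac{\min\{1,R^2/W\}}{\min\{1,R/N\}}\le36\min\{1,T^2/W\}.$$

For $R\ge N$ this follows from $R\le3T$. For $R<N$ the left side is at most $N^2/W$, and (6) applies. Consequently

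$$K^2e^2\lesssim\frac{\min\{1,T^2/W\}}{\varphi(N)}\,\frac{\dot W}{W}.$$

The bound on $N$ in (6) now gives $E\lesssim I$. For $c_0$ small, (A2) yields

$$E\le\varepsilon^2A. \tag{11}$$

Also $\lambda\ge\gamma AN^2/2$ and $|e|\le N$. For $A_0$ large, (6) and (8) therefore give

$$|\dot p|\le\sqrt{2/A}+\sqrt{2/(\gamma A)}\le1/8,\qquad|\dot e|\le2. \tag{12}$$

### Step 3: Feasibility

Let $\iota(t)$ be the indicator of $R(t)<N(t)$, which is nondecreasing in $t$. Put $u:=\theta e$. The two monotonicity properties of $\varphi$ imply $|\frac d{dt}\varphi(N)|\le\varphi(N)\dot N/N$, and so $|\dot\theta|\le\varphi(N)(2\dot N+\iota)/N$. Since $|e|\le N$ and $\dot N\le\dot\Lambda+|\dot e|$,

$$|\dot u|\le\varphi(N)\big(3|\dot e|+2\dot\Lambda+\iota\big)\le11\varepsilon. \tag{13}$$

In particular, $|\dot q|\le1/4$. Square the first inequality in (13), use $\dot e^2\le2\dot z^2+2\dot p^2$, and apply (1) to the partner. This gives

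$$\dot q^2\le2\dot p^2+2\dot u^2\le3\dot p^2+\varphi(N)^2\big(216\dot\Lambda+6\iota\big).$$

We have $\varphi(N)\le\varphi(A+\Lambda)$ always, and $\varphi(N)\le\varphi(R)$ when $\iota=1$. By (5),

$$\int_0^t\varphi(N)^2\dot\Lambda\le5\varepsilon^2\bar\Lambda(t),\qquad\int_0^t\varphi(N)^2\iota\le5\varepsilon^2A\,\iota(t).$$

Before $\sigma$ we have $\rho>0$, so $a=\Lambda=\bar\Lambda$. After $\sigma$ we have $\dot{\bar\Lambda}/2\le\dot a\le\dot{\bar\Lambda}+4\dot q^2$. Hence, at all times,

$$\tfrac12\bar\Lambda\le a\le\tfrac54\bar\Lambda+\xi,\qquad\xi:=12E+120\varepsilon^2A\,\iota\le132\,\varepsilon^2A. \tag{14}$$

*Speed limit.* Only times after $\sigma$ need checking, and there $\alpha\le\dot a\le1$. Throughout the session, $x$ is the median of the Lipschitz functions $z$, $q-\rho$ and $q+\rho$. So $x$ is Lipschitz, and at almost every time one of two cases holds.

- *$\rho>0$ and $\dot x=\dot z$.* Here $\alpha=\min\{\dot\Lambda,1\}$. The partner's speed limit gives $\dot x^2\le2\alpha-\alpha^2\le2\dot a-\dot a^2$.
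- *$\dot x=\dot q\pm\dot\rho$.* Since $|\dot\rho|\le\alpha/2$, we get $\dot x^2\le2\dot q^2+\alpha^2/2\le\dot a$.

In both cases (1) holds.

*Deadline.* Evaluate all quantities at $\tau$. By (14), $a\le2A$, so the first coordinate differs from that of $\mathbf d$ by $|T-\tau+a|\le R+A$. By (5), $u^2\le\varphi(N)^2\min\{N,R\}^2\le\varepsilon^2AR$. Therefore

$$x^2\le3(p^2+u^2+\rho^2)\le3(2R+\varepsilon^2AR+AR/16)\le AR .$$

The remaining distance is at most $\sqrt{(R+A)^2+AR}\le R+3A/2$. The user arrives by time $H+3A/2\le T+3A\le T+\Delta$.

### Step 4: The account is covered by savings

If the user never leaves the partner, then $J(\mathbf x)=0$ and the regret claims hold. Assume from now on that $\sigma<\tau$. Define

$$g:=\Lambda\bar\Lambda\,\mathbf 1\{\Lambda\ge2\},\qquad G:=\int_0^\tau(\theta e^2+g).$$

We claim that

$$AN(\tau)^2\le10^{10}G,\qquad\text{and hence}\qquad W(\tau)\le B+(10^{10}+1)G. \tag{15}$$

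At time $\sigma$ we have $m\ge|e|\ge|z-q|\ge\rho$. By monotonicity of $\Lambda$ and $m$,

$$A\le\Lambda+4m\qquad\text{on }[\sigma,\tau]. \tag{16}$$

In the rest of this step, $\Lambda$, $m$ and $N$ denote values at $\tau$. By (16), $N\le7\max\{\Lambda,m\}$.

Suppose that $\Lambda\ge m$, so that $A\le5\Lambda$. On $[\tau-\Lambda/4,\tau]$ the partner's lag is at least $\Lambda/2\ge A/10\ge2$. Thus $G\ge A\Lambda^2/80\ge AN^2/3920$.

Suppose instead that $m>\Lambda$, and choose $s$ with $|e(s)|=m$. By (12) and $e(0)=0$, we have $s\ge m/2$, and $|e|\ge m/2$ on $[s-m/4,\,s-m/8]$. On this interval $R\ge m/8\ge N/56$, so $\theta\ge\varepsilon A/(56N)$ by (5). Thus

$$G\ge\frac{\varepsilon Am^3}{1792\,N}\ge10^{-6}\varepsilon AN^2 .$$

This proves (15).

### Step 5: The regret

Fix a benchmark $(b,y)$. Since $|x-z|\le|q-z|=(1-\theta)|e|$, inequalities (7) and (9) give

$$\int_0^\tau\big[(x-z)^2-(y-z)^2\big]\le8\gamma W(\tau)-\int_0^\tau\theta e^2 . \tag{17}$$

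It remains to integrate $f:=(a-\Lambda)^2-(b-\Lambda)^2$. Recall that $0\le b\le1$. Before $\sigma$ we have $a=\Lambda$, and so $f\le-g/4$.

After $\sigma$, use $f\le a^2-2a\Lambda+2\Lambda$. The function $a^2-2a\Lambda$ is convex in $a$, so it suffices to bound it at the endpoints of (14). At the lower endpoint it is at most $-\frac34\Lambda\bar\Lambda$. At the upper endpoint it is at most

$$-\tfrac{15}{16}\Lambda\bar\Lambda+\tfrac12\bar\Lambda\xi+\xi^2\le-\tfrac78\Lambda\bar\Lambda+2\xi^2 .$$

Also $2\Lambda\le\frac14\Lambda\bar\Lambda+4$, because $A\ge8$. Therefore

$$f\le-\tfrac14g+\psi,\qquad\psi:=2\xi^2+4-\tfrac14\Lambda\bar\Lambda. \tag{18}$$

The term $\psi$ accounts for the danger that detours leave the user lagging behind the partner. Put $\widetilde E:=E+1\le2\varepsilon^2A$, and split the times $t\in[\sigma,\tau]$ into three cases.

*Case 1: $\iota(t)=1$.* By (14), $\psi\le4\cdot10^{-12}A^2$ for $A_0$ large. These times satisfy $t>H-N(\tau)$, so they have measure at most $N(\tau)$. By $A\le N$ and (15), their contribution to $\int\psi$ is at most $0.04\,G$.

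*Case 2: $\iota(t)=0$ and $\bar\Lambda\ge34\widetilde E$.* Here $2\xi^2+4\le288\widetilde E^2\le\bar\Lambda^2/4$, so $\psi\le0$.

*Case 3: $\iota(t)=0$ and $\bar\Lambda<34\widetilde E$.* Then $\Lambda=\bar\Lambda\le A/2$. By (16), $A\le8m$ and $N\le13m$. On all of $[0,t]$ we have $\iota=0$, so $\theta\ge\varepsilon A/N(t)$ and

$$e^2\lesssim\frac{N(t)}A\,\dot W\qquad\text{on }[0,t]. \tag{19}$$

From (10), $K^2\lesssim1/W$, (19) and (6), we get

$$\widetilde E\lesssim\frac NA\log T. \tag{20}$$

Next, $\int_0^t\dot e^2\le4\Lambda+2E\lesssim\widetilde E$. Since $m^2\le2\int_0^t|e\dot e|$, inequality (19) gives

$$N^4\lesssim m^4\le4\int_0^te^2\int_0^t\dot e^2\lesssim\frac NA\,W\widetilde E .$$

So $N^3\lesssim W\widetilde E/A$. Substituting this into the cube of (20) yields $\widetilde E^2\lesssim WA^{-4}\log^3T$. In this case, therefore,

$$\psi\le288\widetilde E^2\lesssim\min\{A^2,\ W(\tau)A^{-4}\log^3T\}.$$

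By (15), $8\gamma W(\tau)\le B+0.01\,G$. Adding (17) to the integral of $f$, we obtain, for an absolute constant $C$,

$$\mathbf{Reg}\le B-\frac G5+CT\min\Big\{A^2,\ \frac{W(\tau)\log^3T}{A^4}\Big\}.$$

This proves $\mathbf{Reg}\lesssim B+TA^2$. Under (A3), we have $B=0$, and (15) bounds the last term by $Cc_0(10^{10}+1)G$. For $c_0$ small this is at most $G/5$, so $\mathbf{Reg}\le0$. ∎

## Appendix C. Proof of Theorem 3

Set $v=\delta=1$, so that $T\ge1$. Below, $L$ is a sufficiently large absolute constant. We verify (A2) using

$$\frac1{\varphi(n)}\lesssim\sqrt{\frac MA}\,\max\Big\{\Big(\frac nM\Big)^{1/3},\frac nM\Big\}. \tag{21}$$

**Part (i).** The lower bound is Theorem 1. For the upper bound, first suppose that $\Delta<3A_0$, and walk straight to $\mathbf d$. By (2), the user stays within $O(\sqrt T)$ of every benchmark, and both stay within $O(T)$ of the partner. Hence $\mathbf{Reg}\lesssim T^{5/2}\lesssim\Phi$.

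Otherwise take $A=\Delta/3\le T^{2/7}$, so that (A1) holds. There are two choices of the remaining parameters.

- Take $M=6T$ and $B=LT^{5/2}A^{-3/2}$. By (21),
$$I\lesssim\sqrt{\frac TA}\int_B^\infty\frac{T^2}{W^2}\,dW=\frac AL .$$

- Take $M=LT^{4/3}A^{-5/3}\ge A$ and $B=AM^2=L^2T^{8/3}A^{-7/3}$. By (21),
$$I\lesssim\sqrt{\frac MA}\int_B^\infty\frac{T^2}{W^2}\sqrt{\frac WB}\,dW=\frac{2T^2}{(AM)^{3/2}}=\frac{2A}{L^{3/2}} .$$

Both choices satisfy (A2) and have $B\ge T^2\ge TA^2$. Theorem 2 gives $\mathbf{Reg}\lesssim B$ for each, and the better of the two gives $\mathbf{Reg}\lesssim\Phi$.

**Part (ii).** Take $A=LT^{2/7}$, $M=T/\sqrt A$ and $B=0$. There is a constant $T_0$, depending only on $L$, such that $A_0\le A\le M\le T$ for $T\ge T_0$. Substituting $W=T^2\omega$ and using (21),

$$I\lesssim\sqrt{\frac MA}\int_0^\infty\min\{1,\omega^{-1}\}\max\{\omega^{1/6},\omega^{1/2}\}\frac{d\omega}\omega=8\,T^{1/2}A^{-3/4}=\frac{8A}{L^{7/4}} .$$

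Moreover, $TA^{-4}\log^3T=L^{-4}T^{-1/7}\log^3T\lesssim L^{-4}$. Thus (A1)–(A3) hold whenever $T\ge T_0$ and $\Delta\ge3LT^{2/7}$, and Theorem 2 gives $\mathbf{Reg}\le0$.

If $T<T_0$, accompany the partner until $\tau$ and then walk to $\mathbf d$. The cost is zero and the excess delay is at most $2\tau\le4T_0$. Since $\mathcal R\ge0$, part (ii) holds with $c_2=\max\{3L,4T_0\}$. Rescaling as in Section II gives the statement for general $v$ and $\delta$. ∎
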